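# Push-Sum Tracking Is Universal: Optimal Communication for Smooth, Anonymous Multi-Agent Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Push-based multi-agent methods minimize sums of local objectives using messages whose length does not grow with the amount of local data. We determine which other problems can be solved in this way, and at what cost. The target is a real-analytic function $F$ of the pooled data. The agents are anonymous and deterministic, and push $p$ real numbers at a time. They may use unlimited memory and any smooth encoding, provided the first three derivatives of their outputs with respect to the data remain bounded.

The answer depends on one integer $r$, the largest Hessian rank of a scalar function of $F$. Near a generic point, $F$ can be read off from a stationary point of a sum of local objectives in $r$ variables, and no such representation has fewer than $r/2$ variables. On dense, regular, time-varying digraphs with mixing factor $\rho$ (subject to mild restrictions on $\rho$ and the network size), every protocol needs

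$$\Omega\left(\frac{\max\{1,r/p\}}{1-\rho}\,\log\frac1\varepsilon\right)$$

rounds to reach error $\varepsilon$, as $\varepsilon\to0$. For inputs near a generic point, Push-Sum tracking applied to that sum attains this bound up to a universal constant. With $p=r+1$ it also converges geometrically under any bounded asynchrony. Thus, locally and within this class of protocols, the problems that admit short messages and a rate independent of the data size are exactly the sums in disguise. For example, the log-determinant of a pooled $d\times d$ matrix has $r=d(d+1)/2$, and one-dimensional logistic ranking on $m$ interlaced samples has $r\ge m-2$.

## 1 Introduction

### 1.1 Motivation

Assran's thesis [1] studies agents that push messages over one-way links, add up whatever has reached their buffers, and never wait. In that setting Push-Sum finds the exact average geometrically fast, while Asynchronous Subgradient-Push is only guaranteed to reach a neighbourhood of the minimizer. Later methods regain exactness by tracking the average gradient [6, 7]. However much data an agent holds, these methods send only a few vectors of the dimension of the decision variable.

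The thesis closes by asking which further methods can be carried over to this setting. We ask the question for all methods at once. Which quantities can such agents compute exactly and geometrically fast? How long must the messages be? Can a more elaborate protocol improve on Push-Sum? These questions arise whenever the target is not visibly the minimizer of a sum, as with ranking losses and spectral quantities.

### 1.2 Problem Formulation

Agent $v_i$, for $i=1,\dots,n$, holds an input $\theta_i\in\mathbb R^m$. Every agent is to compute

$$F(\bar\theta),\qquad \bar\theta=\frac1n\sum_{i=1}^n\theta_i. \tag{1.1}$$

The input may be a histogram of the agent's samples, a local covariance matrix, or the coefficients of a local objective. The problem of [1] corresponds to $f_i=\sum_j\theta_{ij}\phi_j$ and $F(\bar\theta)=\operatorname{argmin}\sum_i f_i$. We think of $m$ as very large, so that averaging the inputs themselves is expensive.

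**Assumption 1 (Target).** The map $F:\Omega\to\mathbb R^d$ is real-analytic and non-constant on a connected open set $\Omega\subseteq\mathbb R^m$.

**Definition 1 (Hessian Rank).** The Hessian rank of $F$ is

$$r=\max_{\theta\in\Omega}\ \max_{\Phi}\ \operatorname{rank}\nabla^2(\Phi\circ F)(\theta),$$

where $\Phi:\mathbb R^d\to\mathbb R$ ranges over polynomials of degree at most two.

### 1.3 Related Work

**Push-Sum and Tracking.** Push-Sum is due to Kempe, Dobra and Gehrke [3], and its perturbed form was analyzed in [4] and, with delays, in [1, 2]. Gradient tracking gives geometric convergence for smooth, strongly convex sums, both synchronously [5] and asynchronously [6, 7]. The algorithm below uses the same tracking idea, which we do not claim as new.

**Communication Lower Bounds.** The closest earlier result is that of Abelson [8]. Two processors that exchange smooth real-valued messages must send at least as many numbers as the rank of a mixed Hessian in order to compute a function exactly. That bound does not grow with the accuracy. Tsitsiklis and Luo [9] count the bits needed for two-party convex minimization.

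For networks, Scaman et al. [10] and Kovalev et al. [11] determine how the number of rounds depends on the spectral gap and the accuracy. They consider span-based methods for sums, with no limit on message length. Olshevsky and Tsitsiklis [12] bound smooth averaging rules by linearizing at consensus. Our bound is the product of the rank, gap and accuracy factors, for every analytic target and arbitrary smooth encodings.

**Computability.** The functions computable by anonymous agents have been studied for finite-valued inputs [13], without regard to geometric rates. In statistics, elicitation complexity [14] counts the auxiliary variables needed to express a statistic as the minimizer of an expected loss. Theorem 1 gives a local answer to the analogous question for stationary points. It rests on the classical fact that a gradient map of constant rank has affine fibres [15].

**Pairwise Objectives.** Gossip methods for pairwise losses have sublinear guarantees [16]. The squared ranking loss has a saddle-point reformulation as a sum [17]. We show that the logistic ranking loss has no such reformulation in bounded dimension.

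### 1.4 Contributions

We prove a representation theorem (Theorem 1), a lower bound for all smooth anonymous protocols of bounded sensitivity (Theorem 2), and a matching local upper bound (Theorem 3). The main new tool is a direct-sum inequality for second derivatives, Lemma 2.3. It shows that one round of communication can reduce the error in only $p$ directions, and only by a bounded factor.

### 1.5 Proposed Algorithm & Main Results

Theorem 1 provides, near a generic point, local objectives $\ell(\theta_i,u)$ with $u\in\mathbb R^r$ and a read-out map $o$. The stationary point $u^\star$ of $\sum_i\ell(\theta_i,u)$ satisfies $o(u^\star)=F(\bar\theta)$. Algorithm 1 finds $u^\star$ by tracking the average of a preconditioned gradient step $h(\theta_i,u)$, defined in (6.1).

---

**Algorithm 1** Push-Sum Tracking for agent $v_i$

Initialize $u\leftarrow0$, $x\leftarrow h(\theta_i,0)$, $y\leftarrow1$, $z\leftarrow o(0)$. At each activation:

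*Asynchronous Gossip*

1. Push $(x,y)/N_i^{\rm out}$ to every out-neighbour, including $v_i$ itself.
2. Replace $(x,y)$ by the sum of the messages in the receive-buffer.

*Local Computation*

3. Set $u'\leftarrow x/y$ and $x\leftarrow x+h(\theta_i,u')-h(\theta_i,u)$.
4. Set $u\leftarrow u'$ and output $z\leftarrow o(u)$.

---

On the round-based schedules of Section 3.3, a block version of this algorithm is optimal up to a universal constant, for inputs near a generic point (Corollary 3.1). Under bounded asynchrony, a family of problems can be solved locally with bounded message length and a common geometric rate if and only if its Hessian ranks are bounded (Corollary 3.2). Both statements concern protocols that satisfy Assumption 2 below.

### 1.6 Overview

Sections 2 and 3 give the background and the system model. Section 4 reduces a general target to a sum. Section 5 proves the lower bounds, and Section 6 analyzes Algorithm 1 and gives examples. Section 7 discusses limitations.

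## 2 Background

**Notation.** Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The Jacobian of $F$ is $DF$.

**Generic Points.** Fix a polynomial $\Phi$ attaining the maximum in Definition 1, and write $G=\Phi\circ F$. A point is *generic* if $\nabla^2G$ has rank $r$ there. Some $r\times r$ minor of $\nabla^2G$ is a non-zero analytic function, so the generic points form a dense open subset of $\Omega$.

The polynomial $\frac12\|\cdot-F(\theta)\|^2$ produces the Hessian $DF^\top DF$ at $\theta$. Hence $r\ge\operatorname{rank}DF(\theta)$ for every $\theta$, and in particular $r\ge1$.

**Polynomial Inequalities.** Let $f$ be a real polynomial of degree at most $e$, with $|f|\le1$ on $[-\rho,\rho]$ and $0<\rho<1$. The inequalities of Markov and Chebyshev [18] give

$$\max_{[-\rho,\rho]}|f'|\le \frac{e^2}{\rho},\qquad |f(1)|\le\beta^{-e},\qquad\text{where }\beta=\frac{\rho}{1+\sqrt{1-\rho^2}}. \tag{2.1}$$

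## 3 System Model

### 3.1 Communication

We use the buffered model of [1], with a topology that may change. At time-index $k=1,2,\dots$, some of the agents are active. An active agent $v_i$ has a set of out-neighbours that includes itself, and it knows their number $N_i^{\rm out}$. It pushes the same vector in $\mathbb R^p$ to all of them. It then reads the sum of the messages delivered since its previous activation, and updates its output $z_i[k]$. The copy that an agent sends to itself is delivered immediately.

A *schedule* specifies the activations, links and delays, independently of the inputs. It is *$B$-bounded* if every message is read within $B$ indices and, in any $B$ consecutive indices, every agent is active and the links used form a strongly connected digraph.

### 3.2 Protocols

The *history* of an agent consists of its input, its out-degrees so far, and the sums it has read. A *protocol* is a collection of deterministic rules that give the agent's message and output as functions of its history. All agents use the same rules. The rules may change from one activation to the next, and may depend on $F$, on $n$ and on the class of schedules.

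Fix an open ball $\mathcal N\subseteq\Omega$ and a class of schedules. The error at time $T$ is

$$\varepsilon_T=\sup\|z_i[T]-F(\bar\theta)\|,$$

with the supremum taken over agents, schedules in the class, and inputs in $\mathcal N^n$.

**Assumption 2 (Smoothness and Bounded Sensitivity).**

1. Each rule is $C^3$ in the input and the sums read, on an open set containing all histories that can occur.
2. There is a constant $M$ such that, for every $i$, $T$ and schedule in the class, the derivatives of orders one to three of $(\theta_1,\dots,\theta_n)\mapsto z_i[T]$ are bounded by $M$ on $\mathcal N^n$. Here the inputs carry the norm $\max_j\|\theta_j\|$.

**Remark.** The purpose of Assumption 2 is to prevent one real number from encoding many. It places no limit on memory or local computation, and it does not require the messages to converge. By Cauchy's estimates, its second part holds whenever the outputs extend holomorphically, with a uniform bound, to a fixed complex neighbourhood of the closure of $\mathcal N^n$.

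### 3.3 Round-Based Schedules

Let $\mathcal R(\rho)$ be the following class of schedules. At every index all agents are active and there are no delays. The digraph at index $k$ has all in-degrees and out-degrees equal to $\Delta$, counting self-loops. Its adjacency matrix divided by $\Delta$, denoted $\boldsymbol P[k]$, satisfies

$$\left\|\boldsymbol P[k]-\tfrac1n\mathbf 1\mathbf 1^\top\right\|\le\rho<1.$$

These schedules are $1$-bounded. A lower bound for $\mathcal R(\rho)$ therefore applies to every protocol designed for $B$-bounded asynchrony.

**Assumption 3 (Network Parameters).** The degree $\Delta\ge8$ is even, $n=2\Delta$, $\rho\in[3/4,1)$, and $\rho\Delta/2$ is an integer.

Any multiple of four $n\ge16$ is allowed, for instance with $\rho=1-2/\Delta$.

## 4 Reduction to a Sum

### 4.1 Main Results

**Theorem 1 (Representation by a Sum).** *Suppose that Assumption 1 holds.*

*(a) Let $\theta^\circ$ be generic. There are a ball $U\subseteq\mathbb R^r$ and analytic maps $\ell:\mathbb R^m\times U\to\mathbb R$ and $o:U\to\mathbb R^d$, with $\ell$ affine in its first argument, that have the following property. Whenever $\bar\theta$ is close enough to $\theta^\circ$, the function*

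$$u\mapsto\sum_{i=1}^n\ell(\theta_i,u)$$

*has exactly one stationary point $u^\star$ in $U$. This point is non-degenerate, and $F(\bar\theta)=o(u^\star)$.*

*(b) Conversely, let $\psi(\theta,u)\in\mathbb R^{s}$ be $C^1$ and affine in $\theta$, with $u\in\mathbb R^{s}$. Suppose that on some open set $F(\theta)=o(u^\star(\theta))$, where $u^\star$ is continuous, $\psi(\theta,u^\star(\theta))=0$, and $\partial_u\psi(\theta,u^\star(\theta))$ is invertible. Then $r\le2s$.*

**Remark.** The stationary point in part (a) may be a saddle. Part (b) shows that $r$ is, within a factor of two, the least number of averaged equations that determine $F$.

### 4.2 Analysis

**Lemma 1.1 (Flat Directions).** *At a generic point, $\ker\nabla^2G\subseteq\ker DF$.*

*Proof.* Write $H=\nabla^2G$, and suppose that a unit vector $v\in\ker H$ has $DFv\ne0$. For every $t$, the matrix $H+t\,DF^\top DF$ is one of the Hessians in Definition 1. Restrict its quadratic form to $\operatorname{range}(H)\oplus\mathbb Rv$. The determinant of the restriction is

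$$t\,\det\left(H|_{\operatorname{range}(H)}\right)\|DFv\|^2+O(t^2).$$

This is non-zero for small $t\ne0$, which gives rank at least $r+1$, a contradiction. ∎

*Proof of Theorem 1.* (a) Choose orthogonal coordinates $\theta=(\alpha,\gamma)\in\mathbb R^r\times\mathbb R^{m-r}$ in which $G_{\alpha\alpha}(\theta^\circ)$ is invertible, and put $u=\nabla_\alpha G(\alpha,\gamma)$. By the inverse function theorem, $(u,\gamma)$ are analytic coordinates near $\theta^\circ$. Let them range over a product of balls $U\times V$ on which all points are generic and $G_{\alpha\alpha}$ is invertible. Write $\alpha=\hat\alpha(u,\gamma)$.

The partial Legendre transform $G^*(u,\gamma)=\langle u,\hat\alpha\rangle-G(\hat\alpha,\gamma)$ satisfies

$$\nabla_uG^*=\hat\alpha,\qquad G^*_{\gamma\gamma}=-\left(G_{\gamma\gamma}-G_{\gamma\alpha}G_{\alpha\alpha}^{-1}G_{\alpha\gamma}\right)=0.$$

The Schur complement vanishes because $\nabla^2G$ has rank $r$. Thus $G^*$ is affine in $\gamma$, and it extends to all $\gamma\in\mathbb R^{m-r}$. Define

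$$\ell(\theta,u)=\langle u,\alpha\rangle-G^*(u,\gamma).$$

This function is affine in $\theta$, so $\sum_i\ell(\theta_i,u)=n\,\ell(\bar\theta,u)$.

For $\theta$ near $\theta^\circ$, the gradient $\nabla_u\ell=\alpha-\hat\alpha(u,\gamma)$ vanishes in $U$ exactly at $u=\nabla_\alpha G(\theta)$. The Hessian there is $-G_{\alpha\alpha}^{-1}$, which is invertible.

For fixed $u$, the tangent vectors of $\gamma\mapsto(\hat\alpha(u,\gamma),\gamma)$ have the form $(-G_{\alpha\alpha}^{-1}G_{\alpha\gamma}w,\ w)$. They lie in $\ker\nabla^2G$. By Lemma 1.1, $F(\hat\alpha(u,\gamma),\gamma)$ does not depend on $\gamma\in V$. We take it as the definition of $o(u)$.

(b) Fix $\theta'$ in the open set. The set $\{\theta:\psi(\theta,u^\star(\theta'))=0\}$ is an affine subspace through $\theta'$ of codimension at most $s$. By local uniqueness in the implicit function theorem, $u^\star$ is constant on this subspace near $\theta'$, and so is $G$.

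The quadratic form $\nabla^2G(\theta')$ therefore vanishes on a subspace of codimension at most $s$, so its rank is at most $2s$. Choosing $\theta'$ generic gives $r\le2s$. ∎

## 5 Lower Bounds

### 5.1 Main Results

**Theorem 2 (Lower Bound for All Smooth Protocols).** *Suppose that Assumptions 1 and 3 hold, and let $\mathcal N\subseteq\Omega$ be any open ball. There is a constant $c>0$, depending only on $F$, $\mathcal N$ and $M$, with the following properties for all $p,T\ge1$.*

*(a) (Changing graphs.) Every protocol of message length $p$ that satisfies Assumption 2 on $\mathcal R(\rho)$ has*

$$\varepsilon_T\ \ge\ c\,\rho^{\,24\,T\min\{1,\,p/r\}}.$$

*(b) (Fixed graphs.) Consider only the schedules in $\mathcal R(\rho)$ whose graph never changes, and let $\beta$ be as in (2.1). If $\Delta\ge11p^2T^2$, every protocol of message length $p$ that satisfies Assumption 2 on this class has*

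$$\varepsilon_T\ \ge\ c\,\beta^{\,6pT/r}.$$

**Remark.** Part (a) holds for all $T$ on a network of only 16 agents. Part (b) covers the static reference graphs of [1], when the agents know the degree but not the graph. Its size condition means that it is not an asymptotic statement for one fixed network. On a fixed network, averaging can be completed in finite time [19].

### 5.2 Analysis

We split the agents into two groups and perturb their inputs in opposite directions. The target does not change, so the outputs must hardly respond. If the groups were disconnected, however, each would compute $F$ at its own input, and the second-order response would have rank $r$. We show that $T$ rounds cannot separate these two behaviours by much.

**Lemma 2.1 (Two-Group Networks).** *Suppose that $|\zeta|\le\rho$ and that $N=(1+\zeta)\Delta/2$ is an integer. There is a digraph $\mathcal G(\zeta)$, allowed in $\mathcal R(\rho)$, on two groups of $\Delta$ agents, in which every agent has $N$ in-neighbours in its own group and $\Delta-N$ in the other.*

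*Proof.* Label the agents by $(\sigma,j)\in\{+,-\}\times\mathbb Z_\Delta$. Agent $(\sigma,j)$ receives from $(\sigma,j+l)$ for $0\le l<N$, and from $(-\sigma,j+l)$ for $N\le l<\Delta$. Since $N\ge1$, self-loops are present.

This is a Cayley digraph of an abelian group. Its normalized adjacency matrix is therefore doubly stochastic and normal, with the characters as eigenvectors. The non-trivial eigenvalues are $0$, $\zeta$, and $\frac2\Delta\sum_{l<N}\omega^l$, where $\omega\ne1$ is a $\Delta$-th root of unity. Those of the last kind have modulus at most $2/(\Delta\sin(\pi/\Delta))<3/4$. ∎

Fix a generic point $\theta^\circ\in\mathcal N$. Identify the range of $\nabla^2G(\theta^\circ)$ with $\mathbb R^r$ by an orthonormal basis, and let $H$ be the invertible $r\times r$ restriction of the Hessian. For $\xi\in\mathbb R^r$ and small $t$, the *split input* gives $\theta^\circ+t\xi$ to the group $+$ and $\theta^\circ-t\xi$ to the group $-$.

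**Lemma 2.2 (Second-Order Response).** *There are matrices $C_k$ and $A_{kj}$, for $j<k\le T$, and a symmetric matrix $\mathcal Q$, all determined by the protocol, with the following property. For $\zeta\in\mathbb R^T$, define $a_k\in\mathbb R^p$, a vector $w$, and a symmetric $r\times r$ matrix $Q(\zeta)$ by*

$$a_k=C_k\xi+\sum_{j<k}A_{kj}\,\zeta_ja_j,\qquad w=(\xi,\zeta_1a_1,\dots,\zeta_Ta_T),\qquad \xi^\top Q(\zeta)\xi=w^\top\mathcal Qw. \tag{5.1}$$

*(i) With the split input and the schedule $\mathcal G(\zeta_1),\dots,\mathcal G(\zeta_T)$, every agent in the group $+$ has*

$$\frac{d^2}{dt^2}\Phi(z_i[T])\Big|_{t=0}=\xi^\top Q(\zeta)\xi.$$

*(ii) If all agents hold $\theta^\circ+t\xi$, then under any schedule in $\mathcal R(\rho)$ this derivative equals $\xi^\top Q(\mathbf 1)\xi$.*

*Proof.* Regard the rules as functions of the input and of the sums read divided by $\Delta$. By induction, agents in the same group have identical histories. If the group $+$ sends $\mu_k(t)$ in round $k$, then by symmetry the group $-$ sends $\mu_k(-t)$. An agent in the group $+$ therefore reads

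$$\frac{1+\zeta_k}2\,\mu_k(t)+\frac{1-\zeta_k}2\,\mu_k(-t). \tag{5.2}$$

At $t=0$ all agents have the same history, and this history does not depend on $\zeta$. All derivatives of the rules are evaluated along it.

Put $a_k=\mu_k'(0)$ and $b_k=\mu_k''(0)$. The first two derivatives of (5.2) at $t=0$ are $\zeta_ka_k$ and $b_k$. The chain rule gives the recursion for $a_k$ in (5.1). It also gives

$$b_k=\sum_{j<k}A_{kj}b_j+q_k(w),$$

where $q_k$ is a vector of quadratic forms whose coefficients do not depend on $\zeta$. By induction, each $b_k$ is such a quadratic expression in $w$. Applying the chain rule to $\Phi$ composed with the output rule proves (i).

If all agents hold the same input, each reads its own message. This is (5.2) with $\zeta_k=1$, which proves (ii). ∎

**Remark.** Summation in the buffer is not essential. Suppose that the rules see the $\Delta$ messages of each round separately and are symmetric in them. At equal arguments, first derivatives involve only the mean of these messages. Second derivatives involve in addition only the mean square of their first-order perturbations, which is $a_ka_k^\top$ for every $\zeta_k$. Since $a_k$ is a fixed linear function of $w$, Lemma 2.2 and Theorem 2 are unchanged.

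**Lemma 2.3 (Direct-Sum Inequality).** *Let $Q$ be given by (5.1), and let $\mathcal Z=\{-\rho,0,\rho\}$. Then*

$$\max_{\zeta\in\mathcal Z^T}\|Q(\zeta)\|\ \ge\ |\det Q(\mathbf 1)|^{1/r}\,\rho^{\,8T\min\{1,\,p/r\}}.$$

*Proof.* We use two consequences of (5.1).

- The vector $w$ is affine in each $\zeta_k$ separately. Hence $Q$ has degree at most two in each $\zeta_k$.
- If $\zeta_1=\dots=\zeta_{k-1}=1$, then $a_k=L_k\xi$ for a fixed $p\times r$ matrix $L_k$. For $\xi\in\ker L_k$, the vector $w$ does not depend on $\zeta_k$.

By Lagrange interpolation, every polynomial $f$ of degree at most two satisfies $f(1)=\sum_{x\in\mathcal Z}c_xf(x)$, where

$$c_{\pm\rho}=\frac{1\pm\rho}{2\rho^2},\qquad c_0=1-\frac1{\rho^2}.$$

Put $\Lambda=\sum_x|c_x|=2/\rho^2-1$, so that $1\le\Lambda\le\rho^{-4}$. Let $\nu$ be the probability distribution $\nu(x)=|c_x|/\Lambda$. By the Cauchy–Schwarz inequality, every matrix-valued $f$ of degree at most two satisfies

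$$\|f(1)\|_{\rm F}^2\le\Lambda^2\,\mathbb E_{x\sim\nu}\|f(x)\|_{\rm F}^2. \tag{5.3}$$

For $k=1,\dots,T+1$, let $\mathbb E_k$ denote expectation when $\zeta_1=\dots=\zeta_{k-1}=1$ and $\zeta_k,\dots,\zeta_T$ are independent with law $\nu$. We construct matrices $X_k$, starting from $X_1=I$, such that

$$\mathbb E_{k+1}\|X_{k+1}^\top QX_{k+1}\|_{\rm F}^2\le\mathbb E_k\|X_k^\top QX_k\|_{\rm F}^2,\qquad |\det X_{k+1}|\ge\Lambda^{-\min\{p,r\}}|\det X_k|. \tag{5.4}$$

Let $\Pi$ be the orthogonal projection onto $\ker(L_kX_k)$. The complementary projection $\Pi'=I-\Pi$ has rank at most $\min\{p,r\}$. Define

$$X_{k+1}=X_k\left(\Pi+\Lambda^{-1}\Pi'\right).$$

The determinant bound in (5.4) is immediate.

For the other bound, fix $\zeta_1=\dots=\zeta_{k-1}=1$ and fix $\zeta_{k+1},\dots,\zeta_T$. Write $R(\zeta_k)=X_k^\top Q(\zeta)X_k$. Then

$$X_{k+1}^\top QX_{k+1}=\Pi R\Pi+\Lambda^{-1}\left(\Pi R\Pi'+\Pi'R\Pi\right)+\Lambda^{-2}\,\Pi'R\Pi'.$$

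The four blocks are orthogonal in the Frobenius inner product. The block $\Pi R\Pi$ does not depend on $\zeta_k$, because $X_k\Pi$ maps into $\ker L_k$. Each of the other three blocks satisfies (5.3) and is multiplied by at most $\Lambda^{-1}$.

The squared norm of the displayed matrix at $\zeta_k=1$ is therefore at most $\mathbb E_{x\sim\nu}\|R(x)\|_{\rm F}^2$. Averaging over $\zeta_{k+1},\dots,\zeta_T$ proves (5.4).

Finally, put $X=X_{T+1}$. The inequality of arithmetic and geometric means, applied to the singular values, and (5.4) give

$$r\,\left|\det\left(X^\top Q(\mathbf 1)X\right)\right|^{2/r}\le\|X^\top Q(\mathbf 1)X\|_{\rm F}^2\le\mathbb E_1\|Q\|_{\rm F}^2\le r\max_{\zeta\in\mathcal Z^T}\|Q(\zeta)\|^2.$$

Since $|\det X|\ge\Lambda^{-T\min\{p,r\}}$ and $\Lambda\le\rho^{-4}$, the lemma follows. ∎

The rescaling in this proof is modelled on the capacity used in operator scaling [20].

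**Lemma 2.4 (Constant Schedules).** *Let $\mathcal Z'$ be the set of numbers $x$ allowed in Lemma 2.1. If $\Delta\ge11p^2T^2$, then*

$$\max_{x\in\mathcal Z'}\|Q(x\mathbf 1)\|\ \ge\ \tfrac12\,|\det Q(\mathbf 1)|^{1/r}\,\beta^{\,2pT/r}.$$

*Proof.* Stack the $C_k$ into a matrix $C$, and the $A_{kj}$ into a strictly block lower triangular matrix $A$. For $\zeta=x\mathbf 1$, the recursion (5.1) says that $E(x)w=0$, where $E(x)=[\,-xC,\ \ I-xA\,]$ has $pT$ rows.

The change of variables $w\mapsto(\xi,E(x)w)$ has determinant $\det(I-xA)=1$. Making this change gives

$$f(x):=\det Q(x\mathbf 1)=(-1)^{pT}\det\begin{pmatrix}\mathcal Q&E(x)^\top\\E(x)&0\end{pmatrix}.$$

Only $pT$ rows and $pT$ columns on the right depend on $x$, and they do so affinely. Hence $f$ has degree at most $2pT$.

Every point of $[-\rho,\rho]$ is within $1/\Delta$ of $\mathcal Z'$, and $(2pT)^2/(\rho\Delta)\le1/2$. Markov's inequality in (2.1) therefore gives $\max_{[-\rho,\rho]}|f|\le2\max_{\mathcal Z'}|f|$. Chebyshev's inequality then gives

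$$|f(1)|\le2\beta^{-2pT}\max_{x\in\mathcal Z'}\|Q(x\mathbf 1)\|^r.$$

Taking $r$-th roots completes the proof. ∎

*Proof of Theorem 2.* Write $\varepsilon=\varepsilon_T$. The constants $K_1$, $K_2$ and $\varepsilon_0$ below depend only on $F$, $\mathcal N$ and $M$. We may assume that $\varepsilon\le\varepsilon_0$ for a small $\varepsilon_0>0$, since otherwise both claims hold with $c\le\varepsilon_0$.

Take a unit vector $\xi$, the split input, and a two-group schedule in the class under consideration. The average input is $\theta^\circ$. For an agent in the group $+$, put

$$\varphi(t)=\Phi(z_i[T])-G(\theta^\circ).$$

On a fixed interval around zero, $|\varphi|\le K_1\varepsilon$ by the definition of $\varepsilon$, and $|\varphi'''|\le K_1$ by Assumption 2. Taylor's theorem, applied to $\varphi(t)+\varphi(-t)-2\varphi(0)$, gives

$$|\varphi''(0)|\le\frac{4K_1\varepsilon}{t^2}+\frac{K_1t}{3}.$$

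Choose $t=\varepsilon^{1/3}$, or let $t\to0$ if $\varepsilon=0$. By Lemma 2.2(i),

$$\|Q(\zeta)\|\le K_2\,\varepsilon^{1/3}.$$

Now give every agent the input $\theta^\circ+t\xi$, and apply the same argument to $\Phi(z_i[T])-G(\theta^\circ+t\xi)$. By Lemma 2.2(ii),

$$\|Q(\mathbf 1)-H\|\le K_2\,\varepsilon^{1/3}.$$

Let $\sigma_0>0$ be the smallest singular value of $H$. For $\varepsilon_0$ small enough, $|\det Q(\mathbf 1)|^{1/r}\ge\sigma_0/2$.

By Assumption 3, the values $0$ and $\pm\rho$ are allowed in Lemma 2.1. In case (a), Lemma 2.3 gives

$$K_2\,\varepsilon^{1/3}\ge\frac{\sigma_0}{2}\,\rho^{8T\min\{1,p/r\}}.$$

In case (b), Lemma 2.4 gives $K_2\,\varepsilon^{1/3}\ge\frac{\sigma_0}{4}\beta^{2pT/r}$. Cubing proves both claims. ∎

## 6 Push-Sum Tracking

### 6.1 Formulation

Let $\theta^\circ$ be generic, and take $\ell$ and $o$ from Theorem 1. Translate $u$ so that the stationary point for $\theta^\circ$ is zero. Define

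$$h(\theta,u)=u-\left[\nabla^2_{uu}\ell(\theta^\circ,0)\right]^{-1}\nabla_u\ell(\theta,u). \tag{6.1}$$

The map $h$ is affine in $\theta$, with $h(\theta^\circ,0)=0$ and $\partial_uh(\theta^\circ,0)=0$. The stationary point of the sum solves

$$u^\star=\frac1n\sum_{i=1}^nh(\theta_i,u^\star).$$

Algorithm 1 has message length $r+1$. On $\mathcal R(\rho)$ its weights always equal one and need not be sent.

On these schedules we also use a *block version* with any message length $p$. Divide the coordinates of $x$ into $\lceil r/p\rceil$ blocks of size at most $p$. Gossip one block per round, and perform the local computation after each full cycle.

### 6.2 Main Results

**Theorem 3 (Convergence of Push-Sum Tracking).** *Suppose that Assumption 1 holds, and let $\theta^\circ$ be generic.*

*(a) For all $n\ge2$ and $B\ge1$ there is $\lambda<1$, depending only on $n$ and $B$, with the following property. On some ball $\mathcal N$ around $\theta^\circ$, and over all $B$-bounded schedules, Algorithm 1 satisfies Assumption 2 and has $\varepsilon_T=\mathcal O(\lambda^T)$.*

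*(b) Let $p\ge1$ and $\lambda\in(\rho,1)$. On some ball $\mathcal N$ around $\theta^\circ$, and over $\mathcal R(\rho)$, the block version satisfies Assumption 2 and has $\varepsilon_T=\mathcal O\big(\lambda^{T/\lceil r/p\rceil}\big)$.*

**Remark.** In part (b), it is enough that the inputs lie in a known bounded set and that their average is close to $\theta^\circ$. The agents first gossip all $m$ coordinates of their inputs for a fixed number of rounds. This preserves $\bar\theta$ and brings every input into $\mathcal N$, at a cost that does not depend on the final accuracy.

**Corollary 3.1 (Optimal Number of Rounds).** *Suppose that Assumptions 1 and 3 hold, and let $\mathcal N$ be a sufficiently small ball around a generic point. Among protocols of message length $p$ that satisfy Assumption 2 on $\mathcal R(\rho)$, the optimal number of rounds to reach error $\varepsilon$ is*

$$\Theta\left(\frac{\max\{1,r/p\}}{1-\rho}\,\log\frac1\varepsilon\right)\qquad\text{as }\varepsilon\to0,$$

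*with universal constants.*

*Proof.* Combine Theorem 2(a) with Theorem 3(b) for $\lambda=\sqrt\rho$. Use $\lceil r/p\rceil\le2\max\{1,r/p\}$ and $1-\rho\le\log(1/\rho)\le\frac43(1-\rho)$. ∎

**Corollary 3.2 (What Asynchronous Agents Can Compute).** *Fix $B\ge1$ and a multiple of four $n\ge16$. For a family of targets satisfying Assumption 1, of arbitrary dimensions, the following are equivalent.*

1. *There are $p$ and $\lambda<1$ such that every target has, on some ball, a protocol of message length $p$ that satisfies Assumption 2 and has error $\mathcal O(\lambda^T)$ over all $B$-bounded schedules.*
2. *The Hessian ranks of the targets are bounded.*
3. *There is $s$ such that every target has, near some point, a representation as in Theorem 1(a) with at most $s$ variables.*

*Proof.* Statements 2 and 3 are equivalent by Theorem 1, with $\psi=\nabla_u\ell$ in part (b). Statement 2 implies statement 1 by Theorem 3(a). If statement 1 holds, then Theorem 2(a) with $\rho=1-4/n$ gives

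$$r\le\frac{24\,p\log(1/\rho)}{\log(1/\lambda)}$$

for every target. ∎

**Corollary 3.3 (Examples).**

*(a) (Minimizing a sum.) Let $F(\theta)\in\mathbb R^d$ be an analytic branch of non-degenerate minimizers of $\phi_0+\sum_j\theta_j\phi_j$. Suppose that all these functions are analytic, and that the $\phi_j$ with $j\ge1$ include the $d$ coordinate functions. Then $d\le r\le2d$. The optimal value, although it is a scalar, has $d\le r\le d+1$.*

*(b) (Spectral quantities.) Let the inputs be symmetric $d\times d$ matrices. A simple eigenvalue has $r\le2d+2$. The log-determinant, on the positive definite cone, has $r=d(d+1)/2$.*

*(c) (Ranking.) Let $a_1<b_1<a_2<\dots<a_s<b_s$ be samples from two classes, with positive weights $\theta_j$ and $\theta'_l$, so that $m=2s$. Then*

$$F(\theta,\theta')=\operatorname*{argmin}_{x\in\mathbb R}\ \frac{x^2}2+\sum_{j,l}\theta_j\theta'_l\log\left(1+e^{-x(a_j-b_l)}\right)$$

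*has $r\ge m-2$. With the squared loss $(1-x(a_j-b_l))^2$ instead, $r\le6$.*

**Remark.** In the setting of Corollary 3.1, computing the optimal value of a sum is as expensive as computing its minimizer, up to a constant factor. The log-determinant and the logistic ranking problem are as expensive as averaging all of the data.

### 6.3 Analysis

We first bound the effect of perturbations on the averaging step, following [1, 4]. We then close the loop by a small-gain argument. All estimates are valid for complex vectors, which will give the sensitivity bound.

Let $\eta_i[k]$ be the amount added to $x_i$ after the gossip step at index $k$, and let $\eta_i[0]$ be the initial value of $x_i$. Put

$$\bar\eta[s]=\frac1n\sum_j\eta_j[s],\qquad S[k]=\sum_{s<k}\bar\eta[s].$$

In the block version, $k$ counts cycles.

**Lemma 3.1 (Perturbed Averaging).** *Immediately after the gossip step at index $k$,*

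$$\left\|\frac{x_i}{y_i}-S[k]\right\|\le K\sum_{s<k}q^{k-s}\max_j\|\eta_j[s]\|. \tag{6.2}$$

*For $B$-bounded schedules, $K$ and $q<1$ depend only on $n$ and $B$. For the block version on $\mathcal R(\rho)$, one may take $K=\sqrt n$ and $q=\rho$.*

*Proof.* Regard agents and unread messages as locations that hold numerators and weights. Each gossip step acts on both by a column-stochastic matrix, possibly rectangular, whose non-zero entries are at least $1/n$.

Mass at any location reaches an agent within $B$ indices, and an agent that holds a positive share always retains one. Until all agents hold a share, a new agent acquires one within every further $2B$ indices. In a product of $2nB$ consecutive matrices, every entry in an agent's row is therefore at least $\delta=n^{-2nB}$.

Such a product contracts the sum of the norms of a zero-sum collection of vectors by the factor $1-\delta$. It also follows that $y_i\ge\delta$ at all times; during the first $2nB$ indices this is ensured by the self-loops.

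Let $\boldsymbol x$ and $\boldsymbol y$ list the numerators and weights at all locations. The total weight is $n$. The collection $\boldsymbol x-\boldsymbol yS[k]$ is the sum, over $s<k$, of the images of $\boldsymbol\eta[s]-\boldsymbol y[s]\bar\eta[s]$ under $k-s$ gossip steps. Each of these collections has zero sum, and its norms add up to at most $2n\max_j\|\eta_j[s]\|$. Dividing by $y_i$ proves (6.2) with

$$K=\frac{2n}{\delta(1-\delta)},\qquad q=(1-\delta)^{1/(2nB)}.$$

In the block version, each coordinate is multiplied once per cycle by one of the matrices $\boldsymbol P[\cdot]$. This preserves its mean and contracts its deviation from the mean by $\rho$ in the Euclidean norm. Summing the contributions of the perturbations in the Frobenius norm proves the second claim. ∎

*Proof of Theorem 3.* Take $K$ and $q$ from Lemma 3.1, and fix $\lambda\in(q,1)$. For the block version, put $B=1$. Define $\Gamma=(2K+4)\lambda^{-B}$, and choose $\tau\in(0,1/2]$ such that

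$$\tau\left(\frac1\lambda+\frac{2K}{\lambda-q}\right)\le\frac{\lambda^B}2. \tag{6.3}$$

Extend $h$ and $o$ holomorphically. Since $\partial_uh(\theta^\circ,0)=0$, there are complex balls $\mathcal U$ around $0$ and $\mathcal V$ around $\theta^\circ$ on which $\|\partial_uh\|\le\tau$. We choose them small enough that Theorem 1(a) applies to their real points and $o$ is Lipschitz on $\mathcal U$.

Choose $\kappa>0$ such that $(\Gamma+2)\kappa$ is smaller than the radius of $\mathcal U$. Then shrink $\mathcal V$ so that $\|h(\theta,0)\|\le\kappa$ on $\mathcal V$.

Let the inputs lie in $\mathcal V$. The map $h(\bar\theta,\cdot)$ is a contraction of the closed ball of radius $2\kappa$, so it has a fixed point $u^\star$ there. For real inputs this fixed point is real, and it is the stationary point of Theorem 1.

We prove by induction on $k$ that

$$\|u_i[k]-u^\star\|\le\Gamma\kappa\lambda^k\qquad\text{for all }i. \tag{6.4}$$

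This also keeps the iterates in $\mathcal U$. The bound holds at $k=0$, because $u_i[0]=0$.

Suppose that it holds before index $k$. The perturbations of each agent telescope, so

$$S[k]=\frac1n\sum_jh(\theta_j,u_j[k-1]),\qquad\|S[k]-u^\star\|\le\tau\Gamma\kappa\lambda^{k-1}.$$

Moreover $\|\eta_j[0]\|\le\kappa$, and $\|\eta_j[s]\|\le2\tau\Gamma\kappa\lambda^{s-1}$ for $1\le s<k$. If $v_i$ is active at index $k$, then (6.2) and (6.3) give

$$\|u_i[k]-u^\star\|\le\kappa\lambda^k\left[K+\tau\Gamma\left(\frac1\lambda+\frac{2K}{\lambda-q}\right)\right]\le\Gamma\kappa\lambda^{k+B}. \tag{6.5}$$

If $v_i$ is inactive, there are two cases. Either it was last active at some index $k'>k-B$, and (6.5) at $k'$ gives (6.4). Or it has not yet been active, in which case $k<B$ and its error is at most $2\kappa\le\Gamma\kappa\lambda^k$. This completes the induction.

Since $o$ is Lipschitz and $o(u^\star)=F(\bar\theta)$ for real inputs, (6.4) gives both error bounds.

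It remains to check Assumption 2. The rules are analytic near every history that occurs. For each schedule, the outputs are holomorphic on $\mathcal V^n$, with a bound independent of the schedule and of time. Cauchy's estimates therefore give the sensitivity bound when $\mathcal N$ is the real ball of half the radius of $\mathcal V$. ∎

*Proof of Corollary 3.3.* (a) Stationarity is a system of $d$ equations that are affine in $\theta$, so Theorem 1(b) gives $r\le2d$.

Write $\phi=(\phi_j)_{j\ge1}$, and let $J$ be the Hessian of the objective at its minimizer. The matrix $D\phi$ has rank $d$, and $DF=-J^{-1}D\phi^\top$. Hence $r\ge\operatorname{rank}DF=d$.

The optimal value has gradient $\phi(F(\theta))$, so its Hessian $D\phi\,DF$ has rank $d$. Composing a scalar function with $\Phi$ rescales its Hessian and adds a matrix of rank at most one. This gives $d\le r\le d+1$.

(b) A simple eigenpair $(u,\mu)$ is a non-degenerate solution of the $d+1$ equations $\theta u=\mu u$ and $\|u\|^2=1$. Theorem 1(b) gives $r\le2d+2$.

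The Hessian of $\log\det$ is the form $\xi\mapsto-\operatorname{tr}(\theta^{-1}\xi\theta^{-1}\xi)$. It is negative definite on the symmetric matrices, so it has full rank.

(c) The minimizer solves $\Psi=0$, where

$$\Psi=x+\sum_{j,l}\theta_j\theta_l'\,W_{jl}(x),\qquad W_{jl}(x)=\frac{b_l-a_j}{1+e^{x(a_j-b_l)}}.$$

Since $\Psi_x\ge1$, the function $F$ is analytic on the positive orthant. It is not constant, because no $W_{jl}(x)$ is ever zero.

As $x\to+\infty$, the matrix $W(x)$ tends to $[\max\{b_l-a_j,0\}]$, which is triangular with a non-zero diagonal. Thus $\det W(x)$ has only isolated zeros. The range of $F$ contains an interval, so $W(F)$ is invertible at some input.

At that input, differentiate $\Psi=0$ twice with respect to $(\theta,\theta')$. For some vector $g$, this gives

$$-\Psi_x\nabla^2F=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}+g\,\nabla F^\top+\nabla F\,g^\top.$$

The right-hand side has rank at least $2s-2=m-2$.

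With the squared loss, $F$ depends on the weights only through the moments of orders zero, one and two of each class. These are six linear functions, so $r\le6$. ∎

## 7 Summary and Extensions to Future Work

For smooth anonymous protocols of bounded sensitivity, the Hessian rank determines, up to constants, how many numbers an agent must push per digit of accuracy. It also determines, within a factor of two, the size of the smallest sum from which the target can be recovered locally. Push-Sum tracking on that sum is optimal up to a universal constant on the round-based schedules considered here.

The results have three limitations. The representation and the algorithm are local: they use a generic base point near the inputs and do not address global convergence. The lower bounds use dense graphs, and they do not cover identifiers, private randomness or discontinuous compression. Under general bounded asynchrony we prove geometric convergence only for message length $r+1$, and the dependence of the rate on $n$ and $B$ is not shown to be optimal.

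It would be interesting to find the optimal dependence on the delay bound, and to decide whether the same rank governs protocols that send finitely many bits.
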